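# Strategic Classification with Arbitrary Preferences: Efficient Learning at the Optimal Error Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

When data points have different preferences over classification outcomes, fitting a linear classifier that anticipates their manipulation is NP-hard. Sundaram et al. (2021) proved this, gave efficient algorithms for preferences of an adversarial nature, and asked whether some other method could learn efficiently in general. We show that, under a margin, one can. For every norm cost on $\mathbb R^d$ and arbitrary preferences, data separable with margin $\gamma$ can be learned in polynomial time to expected loss $\epsilon+O(1+\gamma d)e^{-2\gamma d}$. The output is a halfspace whose label is reversed on a sparse random set. Leaving the linear class is necessary, since fitting a halfspace stays NP-hard at every constant margin. The exponent is optimal, including the constant 2. For Euclidean costs and $\gamma=O(\log d/d)$, no polynomial-time learner achieves loss $d^{-\alpha}e^{-2\gamma d}$ for any $\alpha>0$, even with non-linear classifiers, unless the polynomial hierarchy collapses.

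## 1. Introduction

People who are subject to a published decision rule adapt to it, and they do not all want the same outcome equally. One applicant needs a loan badly and another hardly cares. One patient wants a test and another wants to avoid it. Sundaram et al. (2021) model such a person as a tuple $(x,y,r)$ of a feature vector, a label, and a real preference $r$ for the outcome $+1$ over $-1$. Training data reveal the whole tuple. A test point pays up to $|r|$ to alter its feature, and the classifier sees only the altered feature.

Suppose costs are given by a norm $l$ with dual $l^*$. A linear classifier $(w,b)$, scaled so that $l^*(w)=1$, ends up assigning the label $\operatorname{sgn}(w\cdot x+b+r)$. Strategic empirical risk minimization (SERM) on separable data is therefore a linear program with the single non-convex constraint $l^*(w)=1$. Sundaram et al. relax it to $l^*(w)\le1$. They show that the relaxation is tight for *essentially adversarial* data, in which every negative point values $+1$ at least as much as every positive point does. For general preferences they prove SERM NP-hard and leave other algorithms open. The hard side includes the natural case in which qualified people are willing to pay more.

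A relaxed solution with $l^*(w)<1$ predicts the labels well. The obstacle is that it gives more weight to the hidden preference than any linear classifier can. The extreme case $w=0$ says "accept exactly those with $r\ge1$", wherever they are located.

Our main observation is that in high dimension such rules can be deployed anyway. Scatter tiny accepting regions, which we call *doors*, at random through space. A slightly larger budget reaches exponentially more volume. So at the right density, almost everyone above the threshold reaches a door and almost nobody below it does. A single scale-invariant density extends this to every relaxed solution and every norm.

### 1.1 Overview of Our Results

**Implementing Preference-Dependent Rules.**

- For every norm and every $(w,b)$ with $l^*(w)\le1$, we efficiently construct a classifier that induces the outcome $\operatorname{sgn}(w\cdot x+b+r)$ without seeing $r$. For a point whose budget is a fraction $\theta<1$ of what the rule demands, the failure probability is about $\theta^d$ (Theorem 1). This rate is optimal for every norm (Proposition 1).
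- For Euclidean costs, a lattice construction gives a weaker, still exponential, rate. In it, data points best respond by rounding coordinates (Theorem 2).

**Strategic Linear Classification.** The margin $\gamma$ is the relative change in preferences that the target classifier tolerates.

- **Efficient learning.** Polynomial time suffices for expected loss $\epsilon+60(1+\gamma d)e^{-2\gamma d}$, for all norms and all preferences (Theorem 3). For fixed $\gamma$ this yields an efficient PAC learner in the standard sense (Corollary 2), although SERM remains NP-hard (Proposition 2).
- **A matching lower bound.** For Euclidean costs and $\gamma\sim c\ln d/d$, the best loss achievable in polynomial time is $d^{-2c+o(1)}$, unless $\mathsf{coNP}\subseteq\mathsf{NP/poly}$ (Theorem 4). Thus $\log d/d$ is the critical margin for reaching every inverse-polynomial loss.

### 1.2 Related Work and Comparison

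The model, the convex relaxation and the question are due to Sundaram et al. (2021). Their efficient algorithms, like that of Awasthi et al. (2019) for evasion attacks, need adversarial structure but no margin. Ours needs a margin but no structure on preferences. Levanon and Rosenfeld (2022) introduced strategic margins and a hinge loss for linear classifiers, which is non-convex for general preferences. Hardt et al. (2016) proved NP-hardness of strategic classification under general metric costs. Trachtenberg and Rosenfeld (2025) study which decision regions non-linear classifiers induce under homogeneous preferences, and Filmus et al. (2026) study statistical learnability beyond the linear class. We know of no earlier polynomial-time guarantee for arbitrary preferences under Euclidean or general norm costs. Unlike the randomized classifiers of Braverman and Garg (2020), ours are deterministic and fully public once trained.

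Several ingredients are borrowed. That a richer output class can circumvent NP-hardness goes back to Pitt and Valiant (1988). Doors are a geometric form of the ordeals of Nichols and Zeckhauser (1982), and placing them randomly follows Rogers (1957). The lower bound uses a volume inequality of Kneser (1951) and the encoding of two-prover games as quadratic programs (Feige and Lovász, 1992; see Brieden, 2002, for norm maximization). Its last step is in the tradition of the collapse arguments of Hemaspaandra et al. (1996), Dell et al. (2013) and Drucker (2015). Applebaum et al. (2008) give barriers to worst-case hardness of ordinary improper learning. These concern prediction, which is easy here.

## 2. Model

**Basic Setup.** Features range over all of $\mathbb R^d$, with $d\ge2$. Moving from $x$ to $z$ costs $l(z-x)$, where $l$ is a norm with unit ball $B$. We write $\|\cdot\|$ for the Euclidean norm and set $\operatorname{sgn}(0)=+1$.

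**Manipulation of Test Data.** Given $h:\mathbb R^d\to\{\pm1\}$, a data point obtains its preferred label whenever it can afford it. Its outcome is
$$h[x,r]=\begin{cases}\operatorname{sgn}(r)&\text{if } r\ne0\text{ and }h(z)=\operatorname{sgn}(r)\text{ for some }z\in x+|r|B,\\ h(x)&\text{otherwise.}\end{cases}$$
The *loss* of $h$ on a distribution $\mathcal D$ is $\Pr_{\mathcal D}[h[x,r]\ne y]$. A linear classifier has outcome $\operatorname{sgn}(w\cdot x+b+r\,l^*(w))$.

### 2.1 The Learning Problem

**Definition 1 (Rules and Margin).** A *rule* is a pair $(w,b)$ with $l^*(w)\le1$. It predicts $\operatorname{sgn}(w\cdot x+b+r)$. For $\gamma\in(0,1)$, a pair $(w,b)$ has *margin* $\gamma$ on $(x,y,r)$ if
$$\operatorname{sgn}(w\cdot x+b+\kappa r)=y\quad\text{for all }\kappa\in[1-\gamma,1+\gamma].\tag{1}$$
A distribution is *$\gamma$-separable* if some rule with $l^*(w)=1$ has margin $\gamma$ almost surely.

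**Computation.** Sampled numbers are rationals with numerators and denominators at most $2^N$ in absolute value. More generally, $(x,r)$ is *in range* if $\|x\|_\infty\le2^N$ and either $r=0$ or $2^{-N}\le|r|\le2^N$. The norm $l$ is computable to any precision in polynomial time and is within a factor $2^N$ of $\|\cdot\|$. The margin is a given rational number. Running times may depend polynomially on $d$, $N$ and the bit lengths of other inputs.

A learner outputs a polynomial-time program that reads $z$ through adaptive queries "is $a\cdot z\ge a_0$?" with rational coefficients. This covers halfspaces, ReLU networks, and arbitrary Boolean circuits on the binary digits of $z$.

### 2.2 Notable Special Cases

**Additive margin.** If $|r|\le1$ and $y(w\cdot x+b+r)>\gamma$, then (1) holds. We do not normalize by the size of the features.

**Labels determined by preferences.** Suppose $y=\operatorname{sgn}(r-1)$ is balanced and $r$ is independent of $x$. The rule $(0,-1)$ is then perfect, while every linear classifier has loss near $1/2$ if $x$ is spread widely enough. Theorems 1–3 cover such data too.

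## 3. Implementing Preference-Dependent Rules

Our first theorem turns any rule into a classifier. It allows a little slack in the constraint on $w$.

**Theorem 1.** *Given rational $(w,b)$ with $l^*(w)\le1+1/d$ and an integer $L\ge1$, one can sample a classifier $h$, in time polynomial in $L$ and the input size, such that for every $(x,r)$ in range:*

*(a) If $r\neq0$, and either $\operatorname{sgn}(w\cdot x+b)=\operatorname{sgn}(r)$ or $|r|\ge|w\cdot x+b|$, then $h[x,r]=\operatorname{sgn}(r)$ except with probability $2^{1-L}$.*

*(b) Otherwise $h[x,r]=\operatorname{sgn}(w\cdot x+b)$ except with probability $2^{1-L}+20L\theta^d$, where $\theta=|r|/|w\cdot x+b|$ (and $\theta=0$ if $r=0$).*

*Proof Sketch.* Reverse the label of the halfspace on doors of density proportional to $|w\cdot z+b|^{-d}$. In the Euclidean case this is the volume element of hyperbolic space. For any norm, the expected number of doors within reach depends only on $\theta$ and grows at least as fast as $\theta^d$. We normalize it to be about $L$ at $\theta=1$. Pairwise independence suffices, so the doors have a short description. See Appendix A.1. ∎

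Theorem 1 needs no separability, and smooth preferences can replace the margin.

**Corollary 1.** *Let $\mathcal D$ be any distribution in range such that, given $x$, the variable $\ln|r|$ has density at most $1/\sigma$. Every rational rule can be converted efficiently into a classifier whose expected loss exceeds the rule's prediction error by $O(\log(2+\sigma d)/(\sigma d))$.*

*Proof.* Outcome and prediction differ with probability at most $2^{1-L}+20L\theta^d\,\mathbb I(\theta\le1)$. Moreover $\mathbb E[\theta^d\,\mathbb I(\theta\le1)]\le\sigma^{-1}\int_{-\infty}^0e^{td}\,\mathrm dt=1/(\sigma d)$. Take $L=\lceil\log_2(2+\sigma d)\rceil$. ∎

The rate $\theta^d$ cannot be improved, even with unlimited computation.

**Proposition 1.** *Fix any norm and $\theta\in(0,1)$. Let $(y,r)$ be $(+1,1)$ or $(-1,\theta)$ with equal probability. Let $x$ be independent of $(y,r)$ and uniform on a sufficiently large cube. Then the rule $(0,-1)$ is always right, but every Borel classifier has loss at least $\theta^d/3$.*

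The model assumes exact best responses, and finding a door in Theorem 1 may take a long search. For Euclidean costs the phenomenon does not depend on this. The next theorem is stated in real arithmetic.

**Theorem 2.** *Let $l=\|\cdot\|$ and $\gamma\le1/2$. For every rule there is an explicit random classifier, described by $O(d)$ numbers, with the following property. Take any point in range on which the rule has margin $\gamma$. Except with probability*
$$14\gamma^{-3}e^{-2\gamma^2(d-1)/9},$$
*its outcome is correct, and its best response requires only a projection onto a hyperplane or $O(\gamma^{-3})$ roundings to a cubic lattice.*

The proofs are in Appendices A.2 and A.3.

## 4. Strategic Linear Classification

### 4.1 Efficient Learning with Arbitrary Preferences

**Theorem 3.** *Suppose some rule has margin $\gamma$ almost surely on $\mathcal D$, as holds when $\mathcal D$ is $\gamma$-separable. For any norm and any preferences, an algorithm using $O(\epsilon^{-1}d\log(2/\epsilon))$ samples and time polynomial in $1/\epsilon$ and the input size outputs a classifier with expected loss at most*
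$$\epsilon+60(1+\gamma d)\,e^{-2\gamma d}.$$

*Proof Sketch.* Solve the convex relaxation with the constraints (1). Points that should change their label have at least $1/(1-\gamma)$ times the required budget. Points that should not have at most $1/(1+\gamma)$ times it. Theorem 1 separates the two groups with error about $\big(\frac{1-\gamma}{1+\gamma}\big)^d$. See Appendix B. ∎

**Corollary 2.** *For fixed $\gamma$, the $\gamma$-separable distributions can be learned to loss $\epsilon$ with probability $1-\delta$ in time $\mathrm{poly}(d,N,1/\epsilon,1/\delta)$.*

This cannot be done with linear classifiers.

**Proposition 2.** *For Euclidean costs and every fixed rational $\gamma\in(0,1)$, SERM over linear classifiers is NP-hard on $\gamma$-separable data. No efficient PAC learner for such data outputs linear classifiers unless $\mathsf{NP}=\mathsf{RP}$.*

### 4.2 The Optimal Error Exponent

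On $\gamma$-separable data a perfect linear classifier exists, and polynomially many samples suffice to learn it. The extra term in Theorem 3 might therefore seem an artifact of our method. In fact every efficient learner must pay it.

**Theorem 4.** *Let $l=\|\cdot\|$ and $\alpha>0$. Let $\gamma(d)=O(\log d/d)$ be positive, rational and computable in time $\mathrm{poly}(d)$. Suppose a polynomial-time learner, on every $\gamma(d)$-separable distribution with preferences in $[0.99,1]$, outputs with probability at least $2/3$ a classifier of loss at most*
$$d^{-\alpha}e^{-2\gamma d}.$$
*Then $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, and hence the polynomial hierarchy collapses (Yap, 1983).*

*Proof Sketch.* A few coordinates encode a table of formulas, and the data are spread uniformly in all the others. Positive points must reach accepted features. If they do so mostly by moving in the uninformative coordinates, a volume inequality forces loss about $e^{-2\gamma d}$. Otherwise the accepted features reveal which formulas are satisfiable. We cannot find these features efficiently, but we can guess them, and this gives nondeterministic circuits for unsatisfiability. See Appendix D. ∎

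## 5. Summary

With a margin well above $\log d/d$, efficient strategic learning needs no adversarial structure. The convex relaxation can always be rounded to a non-linear classifier. For Euclidean costs, this rounding is optimal up to a factor $d^{o(1)}$ throughout the range $\gamma=O(\log d/d)$.

The computational lower bound cannot hold for all norms: under $\ell_1$ costs the constraint $\|w\|_\infty=1$ splits into $2d$ linear programs. We leave open whether the exponent $\gamma^2d$ in Theorem 2 can be raised to order $\gamma d$ while keeping best responses easy.

## A. Omitted Proofs from Section 3

### A.1 Proof of Theorem 1

Put $c=\frac{d-1}{d+1}$, $u=cw$ and $s(z)=c(w\cdot z+b)$. Then $l^*(u)\le1-1/d$ and $c^{-d}\le9$. Let $s_0=2^{-N}/d$. For $\tau\in[0,1]$ define
$$J(\tau)=\int_B(1+\tau\,u\cdot v)^{-d}\,\mathrm dv .$$
Let $\mu$ be the measure with density $\max(|s(z)|,s_0)^{-d}/J(1)$.

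**Lemma 1.** *If $0<t\le|s(x)|$, then $\mu(x+tB)\le(t/|s(x)|)^d$. If $t\ge\max(|s(x)|,ds_0)$, then $\mu(x+tB)\ge1$.*

*Proof.* The formula for $J$ defines a convex function on $[-1,1]$, which is even because $B=-B$. So $J$ is nondecreasing on $[0,1]$. Let $\tau=t/|s(x)|\le1$. Dropping the truncation and substituting $z=x\pm tv$ gives $\mu(x+tB)\le\tau^dJ(\tau)/J(1)\le\tau^d$.

For the second claim, write $\mu(x+tB)=F(s(x))/J(1)$, where
$$F(a)=\int_{tB}\max(|a+u\cdot v|,s_0)^{-d}\,\mathrm dv.$$
By the layer-cake formula, $F$ is a nonnegative mixture of the functions $a\mapsto\operatorname{vol}\{v\in tB:|a+u\cdot v|\le q\}$. Each of these is even, and is log-concave by the Brunn–Minkowski inequality. Hence $F$ is nonincreasing in $|a|$, and $F(s(x))\ge F(t)$. On $tB$ we have $t+u\cdot v\ge t/d\ge s_0$, so $F(t)=J(1)$. ∎

**Estimating $J(1)$.** The substitution $v=p/(1-u\cdot p)$ has Jacobian $(1-u\cdot p)^{-d-1}$. It gives
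$$J(1)=\int_C\frac{\mathrm dp}{1-u\cdot p},\qquad C=\{p:l(p)+u\cdot p\le1\}.$$
The body $C$ is convex, satisfies $\frac12B\subseteq C\subseteq dB$, and the integrand lies in $[1/d,2]$. For a convex body given by a weak membership oracle and inner and outer balls, one can approximate the volume and sample almost uniformly in randomized polynomial time (Dyer et al., 1991). So we can estimate $J(1)$ within a factor $e^{0.1}$, except with probability $2^{-L}$. We condition on success, which accounts for half of the term $2^{1-L}$.

**The classifier.** Let $\omega=2^{-L}s_0/(10d)$. The box $[-4^{N+1},4^{N+1})^d$ contains every reachable feature. Tile it with equal dyadic cubes of $l$-diameter at most $\omega$, whose indices have polynomially many bits.

On one cube the density of $\mu$ varies by a factor at most $(1+\frac1{10d})^d\le e^{0.1}$. For a cube $Q$, let $p(Q)$ be $1.5\operatorname{vol}(Q)$ times the estimated density at a fixed corner, rounded within $1\%$ to a multiple of $2^{-M}$. A polynomial $M$ suffices, and
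$$\mu(Q)\le p(Q)\le2\mu(Q).$$
Since $J(1)\ge J(0)=\operatorname{vol}(B)$ and $\operatorname{vol}(Q)\le\omega^d\operatorname{vol}(B)$, we have $\mu(Q)\le(\omega/s_0)^d$. Therefore $Lp(Q)\le2^{-L}$.

Draw $L$ independent functions from a pairwise independent family mapping cube indices to $\{0,\dots,2^M-1\}$. A function *selects* $Q$ if its value is below $2^Mp(Q)$. A cube is a *door* if some function selects it. Define $h(z)=-\operatorname{sgn}s(z)$ on doors and $h(z)=\operatorname{sgn}s(z)$ elsewhere. The cube containing $z$ is found by binary search, so $h$ is a program of the required form.

**Analysis.** Any fixed point lies in a door with probability at most $2^{-L}$. This settles the case $r=0$. It also settles (a) whenever $x+|r|B$ contains a point $z$ with $\operatorname{sgn}s(z)=\operatorname{sgn}(r)$.

In the rest of (a), any door meeting $x+|r|B$ supplies the preferred label, and $|r|\ge\max(|s(x)|,ds_0)$. Let $X$ count the cubes meeting this ball that one given function selects. Lemma 1 gives $\mathbb EX\ge1$, and pairwise independence gives $\mathbb EX^2\le(\mathbb EX)^2+\mathbb EX$. So $\Pr[X>0]\ge(\mathbb EX)^2/\mathbb EX^2\ge1/2$. All $L$ functions fail with probability at most $2^{-L}$.

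In (b) with $r\ne0$, we have
$$\Big(\frac{|r|+\omega}{|s(x)|}\Big)^d\le e^{0.1}c^{-d}\theta^d\le10\theta^d.$$
If $|r|+\omega>|s(x)|$, the claimed bound exceeds 1. Otherwise $s$ has constant sign on $x+|r|B$, so an error requires a door meeting this ball. Such a door lies inside $x+(|r|+\omega)B$. By Lemma 1 and a union bound, one exists with probability at most $20L\theta^d$. ∎

### A.2 Proof of Proposition 1

We include the standard proof of Kneser's inequality, which works for any norm.

**Lemma 2.** *For a bounded Borel set $S\subset\mathbb R^d$ and $0<t'\le t$, we have $\operatorname{vol}(S+t'B)\ge(t'/t)^d\operatorname{vol}(S+tB)$.*

*Proof.* For finite $S$, assign each point to its nearest element of $S$, breaking ties by a fixed order. By the triangle inequality, each cell is star-shaped about its center. Shrink the part of $S+tB$ in each cell toward the center by the factor $t'/t$. The images are disjoint subsets of $S+t'B$, which proves the claim. For general $S$, apply this to a finite $\zeta$-net of $S$ with radii $t'$ and $t+\zeta$, and let $\zeta\to0$. ∎

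Normalize the cube's volume to 1. Let $\Omega$ be the set of its points at distance more than 2 from the boundary. For a large cube, $\operatorname{vol}\Omega\ge2/3$. Let $S$ be the set of accepted points within distance 1 of $\Omega$, and put $q=\operatorname{vol}(S+B)$. Positive points are misclassified with probability at least $\max(0,2/3-q)$. By Lemma 2, negative points are misclassified with probability at least $\theta^dq$. The average of the two bounds is at least $\theta^d/3$. ∎

### A.3 Proof of Theorem 2

Let $\lambda=\|w\|$. If $\lambda\ge1-\gamma$, the linear classifier $(w,b)$ works by (1).

Suppose $0<\lambda<1-\gamma$. On each side of the hyperplane $w\cdot z+b=0$, take parallel layers at distances $t_j=(1+\lambda\gamma)^j$ for $j\in\mathbb Z$. Fix orthonormal coordinates along the hyperplane by a Householder reflection, and draw $U$ uniformly from $[0,1)^{d-1}$. In layer $j$, reverse the halfspace's label on the shifted lattice
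$$a_j(\mathbb Z^{d-1}+U),\qquad a_j^2=\frac{12\lambda^2t_j^2}{(1-\lambda^2)(d-1)}.$$

A fixed $x$ is almost surely not a door. Points on the hyperplane receive $\operatorname{sgn}(r)$, as required. Let $x$ be at distance $D>0$ from the hyperplane, so that $|w\cdot x+b|=\lambda D$. Its squared distance to the lattice in layer $j$ on its own side is
$$(D-t_j)^2+\frac{\lambda^2t_j^2}{1-\lambda^2}\,Y_j,\tag{2}$$
where $Y_j$ is an average of $d-1$ independent variables in $[0,3]$ with mean 1. At $Y_j=1$, expression (2) equals
$$\lambda^2D^2+\frac{(t_j-t^*)^2}{1-\lambda^2},\qquad t^*=(1-\lambda^2)D.\tag{3}$$

Put $\lambda'=(1+\gamma)\lambda\le1-\gamma^2$, and call a layer *near* if $|t_j-D|\le\lambda'D$. The number of near layers is at most
$$1+\frac{\ln\frac{1+\lambda'}{1-\lambda'}}{\ln(1+\lambda\gamma)}\le1+\frac{3\lambda/\gamma^2}{\lambda\gamma/2}\le7\gamma^{-3}.$$
By Hoeffding's inequality, all of them have $|Y_j-1|<\gamma$ except with the stated probability. Assume this event.

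Some layer has $t_j\in[t^*,(1+\lambda\gamma)t^*]$. For this layer (3) is at most $(1+\gamma^2)\lambda^2D^2$, so it is near and (2) is below $(\lambda'D)^2$. For every near layer, (2) exceeds $(1-\gamma)\lambda^2D^2\ge(\lambda D)^2/(1+\gamma)^2$. All other layers, and the hyperplane, are farther than $\lambda'D$.

So the nearest point of the other label is found by rounding in the near layers. Its distance lies strictly between $\lambda D/(1+\gamma)$ and $(1+\gamma)\lambda D$. Now consider a data point that prefers the other label. By (1), it has $|r|\ge\lambda D/(1-\gamma)$ if it should obtain that label, and $|r|\le\lambda D/(1+\gamma)$ if it should not. Its outcome is correct in both cases. All other data points keep the label $\operatorname{sgn}(w\cdot x+b)$, which is correct.

If $w=0$, first replace $b=0$ by $2^{-N-2}$, which preserves (1). Then use the single lattice $|b|\sqrt{12/d}\,(\mathbb Z^d+U)$, with $U$ uniform in $[0,1)^d$. The squared distance to it is $b^2Y$ for an average $Y$ as above, and the same argument applies. ∎

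## B. Proofs of Theorem 3 and Corollary 2

**Step 1: the relaxation.** Find a rational $(w,b)$ with $l^*(w)\le1+\gamma$ that satisfies (1) on the sample.

It suffices to impose (1) at $\kappa=1\pm\gamma$. These are linear inequalities, strict for negative points, and the target satisfies them with $l^*\le1$. We may confine $(w,b)$ to a box of polynomial bit length. A convex function can be minimized over a rational polytope to any additive accuracy in polynomial time (Grötschel et al., 1988). Minimize $l^*$ within $\gamma/2$ subject to the non-strict versions of the inequalities. Then restore strictness by mixing in, with sufficiently small weight, any solution of the original linear system.

For each $\kappa$, the predictions in (1) are halfspaces in $(x,r)$, a class of VC-dimension at most $d+2$. With the stated sample size, with probability $1-\epsilon/4$ every consistent halfspace has error at most $\epsilon/4$ (Blumer et al., 1989). So, averaging over the sample, (1) fails on a fresh point with probability at most $\epsilon$.

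**Step 2: the classifier.** Approximate $l^*(w)$ well enough to certify that $l^*(w)\ge1-\gamma$ or that $l^*(w)\le(1-\gamma)(1+1/d)$.

In the first case output the linear classifier $(w,b)$. Taking $\kappa=l^*(w)$ shows that it is correct wherever (1) holds.

In the second case apply Theorem 1 to $(w,b)/(1-\gamma)$ with $L=\lceil3\gamma d\rceil+1$. Take a point satisfying (1), and write $s=w\cdot x+b$.

- In case (a), $y=\operatorname{sgn}(s+(1+\gamma)r)=\operatorname{sgn}(r)$.
- In case (b), $y=\operatorname{sgn}(s+(1-\gamma)r)=\operatorname{sgn}(s)$. If $r\neq0$, then $r$ and $s$ have opposite signs, so (1) forces $(1+\gamma)|r|\le|s|$. Hence $\theta\le\frac{1-\gamma}{1+\gamma}\le e^{-2\gamma}$.

In both cases the error probability is at most $2^{1-L}+20Le^{-2\gamma d}\le60(1+\gamma d)e^{-2\gamma d}$. This proves Theorem 3. ∎

For Euclidean costs and $\gamma\le1/2$, one may instead apply Theorem 2 when $\|w\|<1-\gamma$. This gives a learner with easy best responses and the error term of that theorem.

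**Proof of Corollary 2.** If $60(1+\gamma d)e^{-2\gamma d}\le\epsilon\delta/2$, apply Theorem 3 with accuracy $\epsilon\delta/2$ and use Markov's inequality.

Otherwise $\gamma d\le\ln(120/(\epsilon\delta))$, so $(2/\gamma)^d$ is polynomial in $1/(\epsilon\delta)$. Let $w^*$ be the target, and let $v^*\in B$ satisfy $w^*\cdot v^*=1$. The set $(1-\frac\gamma2)v^*+\frac\gamma2B$ is a $(\gamma/2)^d$ fraction of $B$, and $w^*\cdot v\ge1-\gamma$ on it.

Sample $O((2/\gamma)^d\log(2/\delta))$ almost uniform points $v\in B$. For each one, attempt Step 1 with the added constraint $w\cdot v\ge1-\gamma$, on a common sample for accuracy $\epsilon\delta/2$. With probability $1-\delta/2$ some attempt succeeds. Its solution has $l^*(w)\in[1-\gamma,1+\gamma]$, so as a linear classifier it is correct wherever (1) holds. The bound in Step 1 finishes the proof. ∎

## C. Proof of Proposition 2

We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998). For every $\eta>0$ there are an alphabet $\Sigma$ and a polynomial-time map from formulas to bipartite graphs whose edges $f$ carry functions $\pi_f:\Sigma\to\Sigma$. A labeling of the vertices satisfies $f$ if $\pi_f$ maps the left label to the right label. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than an $\eta$ fraction.

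Write $X\lesssim Y$ for $X\le Y+\mathrm{poly}(n)\,\xi$, where the polynomial does not depend on $\xi\in(0,1]$.

**Lemma 3.** *For every $\eta>0$, a formula $\varphi$ of length $n$ can be mapped in polynomial time to an integer matrix $A$ and an integer vector $u$, with polynomially bounded entries, such that:*

1. *If $\varphi$ is satisfiable, some $v$ has $Av\le0$ and $\|v\|=u\cdot v=1$.*
2. *If $\|v\|\le1$ and $Av\le\xi\mathbf 1$, then $0\lesssim u\cdot v$ and $\|v\|^2\lesssim(u\cdot v)^2$. If $\varphi$ is also unsatisfiable, then $\|v\|^2\lesssim\eta(u\cdot v)^2$.*

*Proof.* Replicate all edges equally so that their number is a square $q^2$. Give $v$ a block $v_f\in\mathbb R^\Sigma$ for each edge, and put $p_f=qv_f$. Then $\|v\|^2=\mathbb E_f\|p_f\|^2$. Let $\pi_fp_f$ denote the push-forward of $p_f$. The system $Av\le0$ states that:

- all $p_f$ are nonnegative and have the same coordinate sum;
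- $p_f=p_{f'}$ when $f$ and $f'$ share a left endpoint;
- $\pi_fp_f=\pi_{f'}p_{f'}$ when they share a right endpoint.

Let $u\cdot v=\lambda$ be the coordinate sum of the first $p_f$. Indicator vectors of a satisfying labeling prove part 1.

For part 2, first suppose $Av\le0$. Let $p_i$ be the common value of $p_f$ at a left vertex $i$, and let $p'_j$ be the common value of $\pi_fp_f$ at a right vertex $j$. Merging nonnegative coordinates does not decrease the norm. So for $f=(i,j)$,
$$\|p_f\|^2\le\|\pi_fp_f\|^2=\langle\pi_fp_i,p'_j\rangle .$$
The right side averages to $\lambda^2$ times the expected fraction of edges satisfied by labels drawn independently in proportion to $p_i$ and $p'_j$. This is at most $\lambda^2$, and at most $\eta\lambda^2$ if $\varphi$ is unsatisfiable.

If only $Av\le\xi\mathbf 1$ holds, set the negative entries to zero and define each $p_i$ and $p'_j$ from one fixed incident edge. These vectors are nonnegative, and their sums are within $\mathrm{poly}(n)\xi$ of $\lambda$. All entries are polynomially bounded, so each relation above holds up to $\mathrm{poly}(n)\xi$. ∎

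Apply Lemma 3 with $\eta=(1-\gamma)^2/8$. Let $r_0=(1-\gamma)/8$, and let $\xi$ be a small inverse polynomial. Form the data points
$$(0,+1,1),\qquad\big(\tfrac{1-\gamma}2u,-1,r_0\big),\qquad(a/\xi,-1,r_0)\ \text{ for each row }a\text{ of }A.$$
If $\varphi$ is satisfiable, $(v,-(1-\gamma))$ has margin $\gamma$ on all of them.

Conversely, a linear classifier with no errors has $w\ne0$, so scale it to $\|w\|=1$. The positive point gives $b\ge-1$. The negative points then give $Aw\le\xi\mathbf 1$ and $u\cdot w\le2/(1-\gamma)$. For unsatisfiable $\varphi$, Lemma 3 would give $1\lesssim1/2$, which is false for small $\xi$. This proves NP-hardness.

For the learning statement, run the learner on the uniform distribution over these points, with $\epsilon$ below the mass of one point, and check its output. ∎

## D. Proof of Theorem 4

Let $\gamma d\le C_0\ln d$ and $\epsilon=d^{-\alpha}e^{-2\gamma d}$. Fix an integer $K$ such that $\eta=2/K\le\min\{1/8,\alpha/(32C_0)\}$. We build nondeterministic circuits for the unsatisfiability of formulas of length $n$. All asymptotics are as $n\to\infty$.

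### D.1 The constraints

A *table* $\Phi$ consists of formulas $\varphi_{ji}$ of length $n$, for $j\in[n^2]$ and $i\in[K]$. A *pattern* $\tau\in[K]^{n^2}$ selects one entry in each row. Take $(A_{ji},u_{ji})$ from Lemma 3. For $v=(v_{ji})\in\mathbb R^k$, put $\lambda_{ji}=n\,u_{ji}\cdot v_{ji}$. Consider
$$\text{base constraints: }\ A_{ji}v_{ji}\le0,\quad\sum_i\lambda_{ji}\le1;\qquad\quad\text{constraint }\tau:\ \ \frac1{n^2}\sum_j\lambda_{j\tau_j}\le\eta .$$
Divide each scalar constraint by a fixed polynomial in $n$, so that it reads $a\cdot v\le c$ with $\|a\|\le1$ and $0\le c\le1$. Two facts hold.

**(Completeness)** Suppose a pattern $\sigma$ selects only satisfiable formulas. Place the vectors of Lemma 3(1), divided by $n$, in the selected blocks, and zero elsewhere. The result $v^\sigma$ is a unit vector satisfying the base constraints. It satisfies constraint $\tau$ unless $\tau$ and $\sigma$ agree in more than $\eta n^2$ rows. For uniform $\tau$, this has probability at most $e^{-\eta^2n^2/2}$ by Hoeffding's inequality.

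**(Soundness)** Suppose every formula not selected by $\tau$ is unsatisfiable. Let $\|v\|\le1$, and suppose $v$ violates no base constraint, nor constraint $\tau$, by more than $\xi$. Lemma 3 gives $0\lesssim\lambda_{ji}\lesssim1$, hence $\lambda_{ji}^2\lesssim\lambda_{ji}$, and
$$\|v\|^2\lesssim\frac1{n^2}\sum_j\Big(\lambda_{j\tau_j}+\eta\sum_i\lambda_{ji}\Big)\lesssim2\eta .$$
Fix $\xi=1/\mathrm{poly}(n)$ small enough that this implies $\|v\|^2\le3\eta$.

### D.2 The distribution

Let $M=\mathrm{poly}(n)$ bound the number of base constraints. Choose $d$ to be a fixed power of $n$ so large that $k<d$, $5\gamma\le\xi^2$ and $Md^{-\alpha}=o(1)$. Put $m=d-k$. Let $g$ be uniform on the grid $d^{-3}\mathbb Z^m\cap[0,d^2)^m$. Define the data points
$$Z_+(g)=\big((0,g),+1,1\big),\qquad Z_{a,c}(g)=\big((\xi a,g),-1,1-\xi c-2\gamma\big).$$
Write $Z_\tau(g)$ for the point belonging to constraint $\tau$. The distribution $\mathcal D_\Phi$ returns each of the following with probability $1/4$:

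- $Z_+(g)$;
- $Z_{0,0}(g)$;
- $Z_{a,c}(g)$ for a uniform base constraint;
- $Z_\tau(g)$ for a uniform pattern.

It can be sampled efficiently from $\Phi$, up to negligible error. For large $n$ its preferences lie in $[0.99,1]$.

Suppose $\sigma$ selects only satisfiable formulas. The classifier with $w=(v^\sigma,0)$ and $b=-(1-\gamma)$ has margin $\gamma$ on $Z_+(g)$. It also has margin $\gamma$ on $Z_{a,c}(g)$ whenever $a\cdot v^\sigma\le c$, because
$$\xi c-(1-\gamma)+(1+\gamma)(1-\xi c-2\gamma)=-\gamma\xi c-2\gamma^2<0 .$$
So $\mathcal D_\Phi$ is within total variation distance $e^{-\Omega(n^2)}$ of a $\gamma$-separable distribution. The learner uses polynomially many samples, and $\epsilon$ is at least inverse polynomial. Hence on $\mathcal D_\Phi$ it outputs, with probability at least $2/3-o(1)$, a classifier of loss at most $2\epsilon$. Call such a classifier *good*.

### D.3 The features a good classifier accepts

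**Lemma 4.** *Suppose $z=(v,\zeta)$ is within distance 1 of $(0,g)$ and $a\cdot v\ge c+\xi$. Then $Z_{a,c}(g)$ reaches $z$, with slack at least $\xi^2/5$ in squared distance.*

*Proof.* We have $\|z-(\xi a,g)\|^2\le1-2\xi(c+\xi)+\xi^2=1-2\xi c-\xi^2$. The squared budget is at least $1-2\xi c-4\gamma$, and $4\gamma\le4\xi^2/5$. ∎

**Lemma 5.** *Let $h$ be good. With probability $1-o(1)$ over $g$, every accepted $(v,\zeta)$ within distance 1 of $(0,g)$ has $\|v\|^2>3\eta$.*

*Proof.* Let $G$ be the set of grid points at which the conclusion fails and which are at distance at least 3 from the boundary of the box. The excluded boundary strip has probability $O(1/d)$.

For each $g\in G$ choose an offending $(v,\zeta)$, and put $H=\sqrt{1-\|v\|^2}$. Then $\|\zeta-g\|\le H$ and $H^2\ge1-3\eta$. Let $\rho=\sqrt{1-4\eta}$. Since $H/\rho$ exceeds 1 by a constant, $(H-2\gamma/\rho)^2\le H^2-4\gamma$ for large $d$. Therefore $Z_{0,0}(g')$ reaches $(v,\zeta)$, and is misclassified, whenever $\|g'-\zeta\|\le H-2\gamma/\rho$.

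Let $S\subset\mathbb R^m$ be the union, over $g\in G$, of the balls with center $\zeta$ and radius $H-\rho$. Grid cells have diameter at most $d^{-2}$. Writing $B$ for the unit ball of $\mathbb R^m$, we obtain:

- the cell of every $g\in G$ lies in $S+(\rho+d^{-2})B$;
- every point of $S+(\rho-2\gamma/\rho-d^{-2})B$ lies inside the box, in the cell of some $g'$ for which $Z_{0,0}(g')$ is misclassified.

Since $h$ is good, such $g'$ have probability at most $8\epsilon$. By Lemma 2 and $\gamma^2d=o(1)$,
$$\Pr[g\in G]\le8\epsilon\left(\frac{\rho+d^{-2}}{\rho-2\gamma/\rho-d^{-2}}\right)^m\le8d^{-\alpha}\exp\!\big(2\gamma d(\rho^{-2}-1)+o(1)\big).$$
Finally $\rho^{-2}-1\le8\eta$, so the right side is $O(d^{-\alpha+16\eta C_0})=O(d^{-\alpha/2})$. ∎

### D.4 A nondeterministic test

On input $(\Phi,\tau)$, run the learner on $\mathcal D_\Phi$ within its time bound to obtain $h$, and draw a fresh $g$. The test *passes* if some rational $z$, of bit length at most a suitable fixed polynomial, is accepted by $h$ and reachable by $Z_\tau(g)$. Once the random bits are fixed, this is an NP predicate.

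**Case I: all formulas are satisfiable, and $\tau$ is uniform and independent of $\Phi$.** Then $Z_\tau(g)$ is a fresh sample from the fourth component of $\mathcal D_\Phi$. A good classifier misclassifies it with probability at most $8\epsilon$. So the test passes with probability at most $1/3+o(1)$.

**Case II: exactly the formulas selected by $\tau$ are satisfiable.** Let $h$ be good. Except with probability $8\epsilon(M+1)+o(1)=o(1)$ over $g$, the point $Z_+(g)$ and all base points at $g$ are classified correctly, and the conclusion of Lemma 5 holds.

Then $Z_+(g)$ reaches an accepted $z=(v,\zeta)$ with $3\eta<\|v\|^2\le1$. By Lemma 4, $v$ violates no base constraint by more than $\xi$. By soundness, it violates constraint $\tau$ by more than $\xi$. By Lemma 4 again, $Z_\tau(g)$ reaches $z$ with inverse-polynomial slack.

It remains to make $z$ short. The slack gives a box containing $z$, with corners of polynomial bit length, that is entirely within reach. The answers to the queries of $h$ on $z$ form a system of strict and weak rational linear inequalities, and $h$ accepts all its solutions. Together with the box, this is a feasible linear system of polynomial size. It therefore has a rational solution of polynomial bit length. So the test passes with probability at least $2/3-o(1)$.

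### D.5 From the test to circuits

Let $\mathcal S$ and $\mathcal U$ be arbitrary distributions on satisfiable and unsatisfiable formulas of length $n$. Draw $\tau$ uniformly and fill the table independently from $\mathcal S$. This is Case I. Now replace the unselected entries, one at a time, by independent draws from $\mathcal U$. After fewer than $Kn^2$ steps we are in Case II.

For large $n$, some step raises the passing probability by at least $\beta=1/(4Kn^2)$. By averaging, we can fix $\tau$, all other entries and all random bits while preserving this gain. We obtain a nondeterministic circuit $T$, of a fixed polynomial size, with
$$\Pr_{\psi\sim\mathcal U}[T(\psi)=1]-\Pr_{\varphi\sim\mathcal S}[T(\varphi)=1]\ge\beta .$$

Consider the zero-sum game in which one player picks such a circuit, the other picks an unsatisfiable $\psi$ and a satisfiable $\varphi$, and the payoff is $T(\psi)-T(\varphi)$. The expected payoff depends only on the marginals of $\psi$ and $\varphi$, so the value is at least $\beta$. By the minimax theorem, some distribution over circuits accepts every unsatisfiable formula with probability at least $\beta$ more than it accepts any satisfiable one.

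By Hoeffding's inequality, some list of $O(n/\beta^2)$ circuits approximates all these acceptance probabilities within $\beta/3$. A formula is then unsatisfiable exactly when the number of accepting circuits in the list exceeds a fixed threshold. This can be certified by giving a witness for each of sufficiently many circuits. Hence $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. ∎
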